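\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A short proof of the complexity bounds for the relaxed\\ Peaceman-Rachford splitting method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Monteiro and Sim on the $\mathcal{O}(1/k)$ ergodic convergence rate of the relaxed Peaceman-Rachford (PR) splitting method for two maximal $\beta$-strongly monotone operators, $\beta\ge0$. The ergodic error is written as a sum over all pairs of iterates. Each term is controlled by the decrease in the squared distance of its pair during one iteration, and these decreases telescope. The proof covers the whole interval of relaxation parameters in their theorem and gives a smaller constant. The identity behind it also yields their pointwise bound and their theorem on convergence of the iterates. An example in the plane shows that the interval cannot be enlarged.
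\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we revisit the complexity of finding an approximate solution of
\begin{equation}\label{eq:incl}
0\in(A+B)(u),
\end{equation}
for maximal $\beta$-strongly monotone operators $A,B:\cX\tos\cX$ with $\beta\ge0$, by the relaxed Peaceman-Rachford (PR) splitting method
\begin{equation}\label{eq:PR}
x_k=x_{k-1}+\theta\left(J_{\gamma B}(2J_{\gamma A}(x_{k-1})-x_{k-1})-J_{\gamma A}(x_{k-1})\right).
\end{equation}
Here $J_S:=(I+S)^{-1}$, $\gamma>0$ is a stepsize and $\theta>0$ is the relaxation parameter. The choices $\theta=1$ and $\theta=2$ give the Douglas-Rachford and PR methods of Lions and Mercier \cite{LM}.

We first discuss earlier work on the case $\beta=0$. For $\theta\in(0,2)$, convergence of the iterates is shown in \cite{EB} and an $\mathcal{O}(1/\sqrt k)$ pointwise rate in \cite{HY}. For $\theta\in(0,2]$, ergodic rates for convex minimization are found in \cite{DY}. More recently, \cite[Proposition 1]{CSYZZ} gives a direct ergodic analysis, in terms of $\varepsilon$-enlargements, of a degenerate proximal point method with relaxation parameter in $(0,2]$. It is applied there to splitting methods through a reformulation in a product space.

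For $\beta>0$, values of $\theta$ above $2$ become admissible, and \cite{DF} proves convergence when $\theta<2+\gamma\beta$. The main theorem of Monteiro and Sim \cite[Theorem 4.8]{MS} is an $\mathcal{O}(1/k)$ ergodic bound for all $\beta\ge0$ and $\theta\in(0,2+\gamma\beta]$. They also obtain a pointwise bound for $\theta<2+\gamma\beta$, and convergence of the iterates for $\theta=2+\gamma\beta$ and $\beta>0$ \cite[Theorems 4.6 and 5.2]{MS}. Fixed point arguments for convergence and for the pointwise rate were later given in \cite{DP,BDP}, and those of \cite{BDP} cover all $\theta<2+\gamma\beta$. For the ergodic theorem on its whole interval, the only proof we know is the original one.

That proof develops a non-Euclidean hybrid proximal extragradient (HPE) framework, extending the analysis of \cite{MSv}. It then constructs a maximal monotone operator on $\cX^3$, an auxiliary relaxation parameter and an auxiliary sequence which make \eqref{eq:PR} an instance of the framework. Finally, it compares the ergodic error of this operator with those of $A$ and $B$.

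Our proof needs none of these constructions, nor any proximal point reformulation. It uses one identity for a pair of points (Lemma \ref{lm:key}) and the formula for a covariance as a sum over pairs (Proposition \ref{pr:avg}). The identity contains the slacks in the strong monotonicity inequalities for $A$ and $B$. Discarding them leaves a known inequality, which appears for consecutive iterates in the appendix of \cite{MS}; see also \cite{DP,BDP}. Our observation is that these slacks, summed over all pairs among the first $k$ iterates, are exactly $k^2$ times the ergodic error. The theorem then follows by telescoping. The only outside result used is Minty's theorem, which is needed to define the method.

The rest of the paper has four sections. Section \ref{sec:basic} fixes the notation. Section \ref{sec:PR} proves the pointwise bound and the main ergodic bound (Theorem \ref{thm:ergodic}). Section \ref{sec:conv} proves convergence of the iterates and gives a divergent instance for every $\theta>2+\gamma\beta$. Section \ref{sec:concl} summarizes the results.

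\section{Basic concepts and notation}\label{sec:basic}

This section collects the few definitions that we need.

Let $\cX$ be a finite-dimensional real inner product space with inner product $\inner{\cdot}{\cdot}$ and norm $\|\cdot\|$. For $\beta\ge0$, an operator $S:\cX\tos\cX$ is $\beta$-strongly monotone if
\[
\inner{t-t'}{y-y'}\ge\beta\|y-y'\|^2\quad\mbox{whenever } t\in S(y),\ t'\in S(y').
\]
It is monotone if this holds with $\beta=0$. A $\beta$-strongly monotone operator is called maximal if its graph is not properly contained in that of a monotone operator. In this case, Minty's theorem \cite{Minty} states that $J_{\gamma S}$ is single-valued, everywhere defined and nonexpansive for each $\gamma>0$. For $\varepsilon\ge0$, the $\varepsilon$-enlargement of $S$ is
\[
S^{[\varepsilon]}(y):=\{t\in\cX:\inner{t-t'}{y-y'}\ge-\varepsilon\ \mbox{ for all } y'\in\cX,\ t'\in S(y')\}.
\]
For any sequence $\{y_i\}$ in $\cX$, we write $\bar y_k:=(y_1+\cdots+y_k)/k$.

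\section{Complexity of the relaxed PR splitting method}\label{sec:PR}

This section establishes the basic identity and derives the pointwise and ergodic bounds from it. From now on, $\gamma>0$ and $\theta>0$ are fixed and the following conditions hold:
\begin{itemize}
\item[B0)] $A$ and $B$ are maximal $\beta$-strongly monotone, where $\beta\ge0$;
\item[B1)] inclusion \eqref{eq:incl} has a solution.
\end{itemize}

For $x\in\cX$, let
\[
u(x):=J_{\gamma A}(x),\qquad v(x):=J_{\gamma B}(2u(x)-x),\qquad T(x):=x-\theta(u(x)-v(x)).
\]
By the definition of the resolvents,
\begin{equation}\label{eq:ab}
a(x):=\frac{x-u(x)}{\gamma}\in A(u(x)),\qquad
b(x):=\frac{2u(x)-v(x)-x}{\gamma}\in B(v(x)).
\end{equation}
Method \eqref{eq:PR} is the iteration $x_k=T(x_{k-1})$. We denote the values of $u,v,a,b$ at $x_{k-1}$ by $u_k,v_k,a_k,b_k$, so that
\begin{equation}\label{eq:res}
\gamma(a_k+b_k)=u_k-v_k=\frac{x_{k-1}-x_k}{\theta}.
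\end{equation}
The bounds below involve the distance from $x_0$ to an arbitrary point of
\[
X^*:=\{x\in\cX: x-u\in\gamma A(u)\mbox{ and } u-x\in\gamma B(u)\mbox{ for some } u\in\cX\}.
\]
This set is nonempty by B1, since it contains $u^*+\gamma a^*$ whenever $a^*\in A(u^*)$ and $-a^*\in B(u^*)$. Its two defining inclusions say that $u=u(x)=v(x)$. Hence $X^*$ is the set of fixed points of $T$, and $u(x^*)$ solves \eqref{eq:incl} for every $x^*\in X^*$.

Given two points $x,x'\in\cX$, write $\Delta x:=x-x'$, $\Delta u:=u(x)-u(x')$, and similarly for $v$, $a$ and $b$. By B0 and \eqref{eq:ab}, the slacks
\[
P(x,x'):=\inner{\Delta a-\beta\Delta u}{\Delta u},\qquad
Q(x,x'):=\inner{\Delta b-\beta\Delta v}{\Delta v}
\]
are nonnegative. The next result relates them to the effect of one iteration on the distance between the two points.

\begin{lemma}\label{lm:key}
Let $x,x'\in\cX$, and set $r:=\Delta u-\Delta v$ and $s:=\Delta u+\Delta v$. Then,
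\begin{equation}\label{eq:key}
\frac{\|x-x'\|^2-\|T(x)-T(x')\|^2}{\theta}
=2\gamma(P+Q)(x,x')+(2+\gamma\beta-\theta)\|r\|^2+\gamma\beta\|s\|^2 .
\end{equation}
In particular, if $\theta\le2+\gamma\beta$, then every term on the right is nonnegative and $T$ is nonexpansive.
\end{lemma}

\begin{proof}
Since $T(x)-T(x')=\Delta x-\theta r$, the left side equals $2\inner{\Delta x}{r}-\theta\|r\|^2$. By \eqref{eq:ab} and the parallelogram law,
\begin{align*}
2\gamma(P+Q)
&=2\inner{\Delta x-\Delta u}{\Delta u}+2\inner{2\Delta u-\Delta v-\Delta x}{\Delta v}
-2\gamma\beta\left(\|\Delta u\|^2+\|\Delta v\|^2\right)\\
&=2\inner{\Delta x}{r}-2\|r\|^2-\gamma\beta\left(\|r\|^2+\|s\|^2\right),
\end{align*}
so the right side has the same value.
\end{proof}

The pointwise bound follows by the usual argument for averaged maps (see for example \cite{HY,DY,BDP}). It is not used in the proof of the ergodic bound.

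\begin{theorem}[Pointwise convergence]\label{thm:point}
Let $\theta\in(0,2+\gamma\beta)$. Then, for all $k\ge1$ and $x^*\in X^*$,
\[
a_k+b_k\in A(u_k)+B(v_k),\qquad
\gamma\|a_k+b_k\|=\|u_k-v_k\|\le\frac{\|x_0-x^*\|}{\sqrt{k\theta(2+\gamma\beta-\theta)}}.
\]
\end{theorem}

\begin{proof}
The inclusion and the equality come from \eqref{eq:ab} and \eqref{eq:res}. As $T$ is nonexpansive, $\|u_i-v_i\|=\|x_{i-1}-x_i\|/\theta$ is non-increasing in $i$. For the pair $(x_{i-1},x^*)$ we have $r=u_i-v_i$, so \eqref{eq:key} gives
\[
\theta(2+\gamma\beta-\theta)\|u_k-v_k\|^2\le\|x_{i-1}-x^*\|^2-\|x_i-x^*\|^2,\qquad i=1,\ldots,k.
\]
Adding these $k$ inequalities proves the bound.
\end{proof}

We now turn to the ergodic bound. As in \cite{MS}, the errors attached to the averaged iterates are
\[
\varepsilon_k':=\frac1k\sum_{i=1}^k\inner{a_i-\beta u_i}{u_i-\bar u_k},\qquad
\varepsilon_k'':=\frac1k\sum_{i=1}^k\inner{b_i-\beta v_i}{v_i-\bar v_k}.
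\]
We need two known facts about such expressions, and include their proofs. The first is the classical formula for a covariance as a sum over pairs. The second is the transportation formula of \cite{BSS}, in the form used in \cite{MS}.

\begin{proposition}\label{pr:avg}
Let $S$ be $\beta$-strongly monotone and let $t_i\in S(y_i)$ for $i=1,\ldots,k$. Set $p_i:=t_i-\beta y_i$ and $\varepsilon:=\frac1k\sum_{i=1}^k\inner{p_i}{y_i-\bar y_k}$. Then,
\[
k^2\varepsilon=\sum_{1\le i<j\le k}\inner{p_i-p_j}{y_i-y_j}\ge0,\qquad
\bar t_k\in S^{[\varepsilon]}(\bar y_k).
\]
\end{proposition}

\begin{proof}
Both sides of the equality expand to $k\sum_i\inner{p_i}{y_i}-k^2\inner{\bar p_k}{\bar y_k}$, and each term of the sum over pairs is nonnegative by strong monotonicity. If $t\in S(y)$ and $p:=t-\beta y$, strong monotonicity also gives
\[
0\le\frac1k\sum_{i=1}^k\inner{p_i-p}{y_i-y}
=\varepsilon+\inner{\bar p_k-p}{\bar y_k-y}
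=\varepsilon+\inner{\bar t_k-t}{\bar y_k-y}-\beta\|\bar y_k-y\|^2,
\]
which implies the inclusion.
\end{proof}

We can now prove the main result.

\begin{theorem}[Ergodic convergence]\label{thm:ergodic}
Let $\theta\in(0,2+\gamma\beta]$. Then, for all $k\ge1$ and $x^*\in X^*$, we have $\varepsilon_k',\varepsilon_k''\ge0$ and
\[
\bar a_k\in A^{[\varepsilon_k']}(\bar u_k),\qquad \bar b_k\in B^{[\varepsilon_k'']}(\bar v_k),
\]
\begin{equation}\label{eq:erg}
\gamma\|\bar a_k+\bar b_k\|=\|\bar u_k-\bar v_k\|\le\frac{2\|x_0-x^*\|}{k\theta},\qquad
\varepsilon_k'+\varepsilon_k''\le\frac{2(k-1)\|x_0-x^*\|^2}{k^2\gamma\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Nonnegativity and the two inclusions follow from \eqref{eq:ab} and Proposition \ref{pr:avg}. Let $d:=\|x_0-x^*\|$. Since $T$ is nonexpansive and fixes $x^*$, we have $\|x_j-x^*\|\le d$, and hence $\|x_0-x_j\|\le2d$, for every $j$. Averaging \eqref{eq:res} gives
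\[
\gamma(\bar a_k+\bar b_k)=\bar u_k-\bar v_k=\frac{x_0-x_k}{k\theta},
\]
and the first bound follows. Next, by the equality in Proposition \ref{pr:avg} and then \eqref{eq:key},
\begin{align*}
2\gamma\theta k^2(\varepsilon_k'+\varepsilon_k'')
&=2\gamma\theta\sum_{0\le i<j\le k-1}(P+Q)(x_i,x_j)\\
&\le\sum_{0\le i<j\le k-1}\|x_i-x_j\|^2-\sum_{1\le i<j\le k}\|x_i-x_j\|^2 .
\end{align*}
In the last line, every term of the first sum with $i\ge1$ also occurs in the second sum. The difference is therefore at most $\sum_{j=1}^{k-1}\|x_0-x_j\|^2\le4(k-1)d^2$.
\end{proof}

Three remarks relate these results to the literature. First, Theorems \ref{thm:point} and \ref{thm:ergodic} contain Theorems 4.6 and 4.8 of \cite{MS}. Let $\tilde\theta:=\min\{\theta,1+\gamma\beta/2\}$. The reference point $x^*$ in \cite{MS} is the last component of a solution $(u,v,x)$ of
\[
0\in\gamma A(u)+(1-\tilde\theta)u+\tilde\theta v-x,\qquad
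0\in\gamma B(v)+(\tilde\theta-2)u+(1-\tilde\theta)v+x,\qquad u=v,
\]
and substituting $v=u$ shows that these points form $X^*$. The inclusions and the first bound in \eqref{eq:erg} are the same as in \cite{MS}. With $d=\|x_0-x^*\|$, the other two bounds there are
\[
\|u_k-v_k\|\le\frac{\sqrt2\,d}{\sqrt{k(2\tilde\theta-\theta)}},\qquad
\varepsilon_k'+\varepsilon_k''\le\frac{3\left(1+2(1-\tilde\theta/\theta)^2\right)d^2}{k\gamma\theta}.
\]
The second follows from \eqref{eq:erg} because $2(k-1)/k<3$. For the first, note that $2\tilde\theta-\theta$ is the smaller of $\theta$ and $2+\gamma\beta-\theta$. The larger is at least $1$, so $\theta(2+\gamma\beta-\theta)\ge2\tilde\theta-\theta$.

Second, both bounds in \eqref{eq:erg} can hold with equality for all $k$. Take $\cX=\R$, $\beta=0$, $\gamma=1$, $\theta=2$ and $B=0$, and let $A$ be the normal cone operator of $(-\infty,0]$. Let $x_0=1$, whose nearest point in $X^*=(-\infty,0]$ is $x^*=0$. Then $(u_1,v_1,a_1,b_1)=(0,-1,1,0)$ and $(u_i,v_i,a_i,b_i)=(-1,-1,0,0)$ for $i\ge2$. Hence
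\[
\bar u_k-\bar v_k=1/k,\qquad \varepsilon_k'=(k-1)/k^2,\qquad \varepsilon_k''=0 .
\]

Third, when $B=0$ and $\gamma=1$, method \eqref{eq:PR} is the relaxed proximal point method, for which the bound printed in \cite[Proposition 1(b)]{CSYZZ} reads $\varepsilon_k'\le d^2/(2k\theta)$. The instance above violates this for $k\ge2$. The last step of the proof there uses $d$ in place of the upper bound $2d$ derived just before it. Restoring the factor gives $2d^2/(k\theta)$, which is consistent with \eqref{eq:erg}.

\section{On the convergence of the iterates}\label{sec:conv}

This section determines the values of $\theta$ for which \eqref{eq:PR} converges on all instances satisfying B0 and B1. Its first subsection proves convergence and its second one gives the matching examples.

\subsection{Convergence for $\theta\le2+\gamma\beta$}

The next theorem is due to \cite{DF} for $\theta<2+\gamma\beta$ and to \cite[Theorem 5.2]{MS} for $\theta=2+\gamma\beta$. We use the standard cluster point argument for paracontractions \cite{EKN}. At the endpoint, as in \cite{MS}, the first step is to show that $s=0$; we then finish by subtracting the two slacks.

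\begin{theorem}\label{thm:conv}
Assume that $\theta\in(0,2+\gamma\beta)$, or that $\theta=2+\gamma\beta$ and $\beta>0$. Then, $\{(u_k,v_k,x_k)\}$ converges to a point $(\hat u,\hat u,\hat x)$, where $\hat x\in X^*$ and $\hat u=J_{\gamma A}(\hat x)$ solves \eqref{eq:incl}.
\end{theorem}

\begin{proof}
Fix $x^*\in X^*$. The sequence $\{\|x_k-x^*\|\}$ is non-increasing, so it has a limit $\ell$, and $\{x_k\}$ has a cluster point $\hat x$. By continuity, $T(\hat x)$ is also a cluster point, so $\|\hat x-x^*\|=\ell=\|T(\hat x)-x^*\|$. Thus, for the pair $(\hat x,x^*)$, every term on the right of \eqref{eq:key} vanishes.

We claim that $r=0$. This is immediate if $\theta<2+\gamma\beta$. Otherwise $\beta>0$, and hence $\Delta v=-\Delta u$. Since $P=Q=0$ and $\gamma(\Delta a+\Delta b)=r=2\Delta u$, we get
\[
0=\gamma(P-Q)=\gamma\inner{\Delta a+\Delta b}{\Delta u}=\|r\|^2/2,
\]
which proves the claim. As $r=u(\hat x)-v(\hat x)$, the point $\hat x$ is fixed by $T$. Hence $\{\|x_k-\hat x\|\}$ is non-increasing and has a subsequence tending to zero, so $x_k\to\hat x$. Continuity of $u(\cdot)$ and $v(\cdot)$ completes the proof.
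\end{proof}

\subsection{Non-convergent instances for $\theta>2+\gamma\beta$}

The example in \cite[Subsection 5.2]{MS} fails to converge when $\theta\ge2+\gamma\beta+\min\{\gamma\beta,1/(\gamma\beta)\}$, with $1/0=\infty$. The following one covers every case left out of Theorem \ref{thm:conv}. Testing a method on multiplications by complex numbers is a known device, used for closely related sharpness questions in \cite{Ryu,HRY}.

\begin{proposition}\label{pr:div}
Assume that $\theta>2+\gamma\beta$, or that $\theta=2$ and $\beta=0$. Then, there are linear operators $A=B$ on $\R^2$ satisfying B0 and B1 such that $\{x_k\}$ does not converge for any $x_0\ne0$.
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb{C}$, and let $\gamma A=\gamma B$ be multiplication by $\zeta:=\gamma\beta+\mathrm{i}t$, where $t>0$. Conditions B0 and B1 hold, and
\[
u(x)=\frac{x}{1+\zeta},\qquad v(x)=\frac{(1-\zeta)x}{(1+\zeta)^2},\qquad
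T(x)=(1-\theta c)x,\quad\mbox{where } c:=\frac{2\zeta}{(1+\zeta)^2}\ne0 .
\]
Since $2/c=2+\zeta+1/\zeta$, we have
\[
|1-\theta c|^2=1+\theta|c|^2\left(\theta-\mathrm{Re}\,\frac2c\right)
=1+\theta|c|^2\left(\theta-2-\gamma\beta-\frac{\gamma\beta}{\gamma^2\beta^2+t^2}\right).
\]
If $\theta>2+\gamma\beta$, this exceeds $1$ for large $t$, and then $\|x_k\|$ grows geometrically. If $\theta=2$ and $\beta=0$, then $T$ is a rotation other than the identity.
\end{proof}

For instance, $\gamma=\beta=1$, $t=2$ and $\theta=7/2$ give $x_k=((-6+7\mathrm{i})/8)^kx_0$, which is unbounded. This bears on Corollary 4.7 of the preprint \cite{Sim}. For $\gamma=1$ and $2+\beta<\theta<2+\beta+\min\{\beta,1/\beta\}$, that corollary asserts convergence when $A$ or $B$ is single-valued and all coordinates of $x_k-x^*$ are nonzero for all large $k$. Our instance meets these hypotheses for every $x_0$ outside a countable union of lines, so the corollary does not hold as stated there.

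\section{Concluding remarks}\label{sec:concl}

This paper derives the three theorems of \cite{MS} on the relaxed PR splitting method from the single identity \eqref{eq:key}. Table \ref{tab:sum} shows the pairs of points to which it is applied in each case. Finite dimensionality is used only to obtain a cluster point in Theorem \ref{thm:conv}, so Theorems \ref{thm:point} and \ref{thm:ergodic} hold, with the same proofs, in any real Hilbert space. The general results of \cite{MS} on the non-Euclidean HPE framework, which apply to other methods as well, are neither used nor reproved here.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Result & $\theta$ & Pairs used in \eqref{eq:key} & In \cite{MS} & Here\\ \hline\hline
Pointwise, $\mathcal{O}(1/\sqrt k)$ & $(0,2+\gamma\beta)$ & $(x_i,x^*)$, $(x_i,x_{i+1})$ & Thm.\ 4.6 & Thm.\ \ref{thm:point}\\ \hline
Ergodic, $\mathcal{O}(1/k)$ & $(0,2+\gamma\beta]$ & $(x_i,x^*)$, all $(x_i,x_j)$ & Thm.\ 4.8 & Thm.\ \ref{thm:ergodic}\\ \hline
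Convergence, $\beta>0$ & $2+\gamma\beta$ & $(x_i,x^*)$, $(\hat x,x^*)$ & Thm.\ 5.2 & Thm.\ \ref{thm:conv}\\ \hline
\end{tabular}
\caption{The three applications of Lemma \ref{lm:key}. Here $x^*$ ranges over $X^*$ and $\hat x$ is a cluster point of $\{x_k\}$.}\label{tab:sum}
\end{table}

\end{document}
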